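\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\op}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\hs}[1]{\left\|#1\right\|_{\mathrm{HS}}}
\newcommand{\tn}[1]{\left\|#1\right\|_{1}}

\title{One Extra Qubit and a Fixed Circuit Beat Ten\\ in Single-Qubit Tomography}
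\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acharya, Dharmavarapu, Liu and Yu showed that learning an $N$-qubit state to trace-norm error $\eps$ by single-qubit measurements takes $10^N/\eps^2$ copies, up to a factor $O(\sqrt N)$. We show that very little fixed preprocessing lowers this base. After one ancilla qubit and a fixed circuit of at most $2N$ CNOT gates, Pauli measurements need only $O(\beta^N/\eps^2)$ copies, where $\beta=4\cdot3^{3/4}\approx9.118$. Applying one fixed $N$-qubit unitary to half of the copies gives the same base.

For $\eps$ below a universal constant, this base is optimal. Any $2^{o(N)}$ fixed channels with $N+o(N)$ output qubits, followed by single-qubit basis measurements chosen adaptively from copy to copy, require $\beta^{N-o(N)}/\eps^2$ copies. For unitary channels the bound holds for all separable measurements. We also determine the best base for every number of unitaries. Reaching the single-copy optimum $8$ takes $(2/\sqrt3)^{N+o(N)}$ of them.
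\end{abstract}

\section{Introduction}

In quantum state tomography we receive $n$ copies of an unknown state $\rho$ on $N$ qubits and must produce an estimate $\hat\rho$ with $\tn{\hat\rho-\rho}\le\eps$. The number of copies is exponential in $N$, with a base that depends on the available measurements.

The base is $4$ when all copies can be measured jointly \cite{HHJWY,OW}, and $8$ when each copy is measured on its own \cite{KRT,HHJWY,CHLLS}. When each \emph{qubit} is measured on its own, the base is ten. Pauli measurements use $O(10^N/\eps^2)$ copies \cite{Yu,dGK,ADLYa}, and Acharya, Dharmavarapu, Liu and Yu \cite{ADLYb} proved that every adaptive single-qubit scheme needs $\Omega(10^N/(\sqrt N\eps^2))$. This superseded their earlier bound of $\Omega(9.118^N/\eps^2)$ for Pauli measurements \cite{ADLYa}.

The step from $9.118$ to $10$ came from shrinking the hard family. Write $d=2^N$. The earlier proof perturbs the maximally mixed state in $d^2/2$ directions. The later one uses only the $O(d^{1.9})$ Pauli directions of weight at least $0.9N$. So a vanishing fraction of the parameters sets the base, and that fraction depends on how the system is divided into qubits.

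This suggests testing the bound against a device that does something fixed to each copy before reading its qubits. Applying the same $N$-qubit unitary to every copy is useless, because the problem is unitarily invariant. We ask about the next smallest changes.
\begin{center}
Does the base \textbf{ten} survive one extra qubit, or one unitary that can be switched off?
\end{center}
At the other extreme, shallow random circuits reach base $8$ \cite{CK,Zhao}, but they are drawn from exponentially large families. This raises a second question.
\begin{center}
What is the best base that \textbf{a few fixed circuits} can reach?
\end{center}

\subsection{Our results}

The answer to the first question is no. The answer to the second, for the measurements specified below, is the constant of the superseded bound,
\[
\beta:=4\cdot3^{3/4}=9.1180\ldots
\]
Throughout, \emph{learning} means achieving $\tn{\hat\rho-\rho}\le\eps$ with probability at least $0.9$ for every $\rho$. We assume $N\ge2$ and $\eps\le1$. All $o(N)$ terms are independent of $\eps$.

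\begin{theorem}[One extra qubit]\label{thm:ancilla}
There is a circuit $C$ of at most $2N$ CNOT gates on $N+1$ qubits with the following property. Let $\tau$ be a known qubit state, pure or mixed, with $\eta:=\min_{\sigma\in\{X,Y,Z\}}|\Tr[\tau\sigma]|>0$. Then $\rho$ can be learned by non-adaptive Pauli measurements on $\lceil30\beta^N/(\eta^2\eps^2)\rceil$ copies of $C(\tau\otimes\rho)C^\dagger$.
\end{theorem}

\begin{theorem}[One optional unitary]\label{thm:two}
There is an $N$-qubit unitary $U$ such that $\rho$ can be learned from
\[
n=\frac{\beta^N e^{O(\sqrt{N\log N})}}{\eps^2}
\]
copies by non-adaptive Pauli measurements, half of them on $\rho$ and half on $U\rho U^\dagger$. The unitary can be implemented with $O(N^3)$ gates, using scratch qubits that are restored and never measured.
\end{theorem}

To state the lower bound, call a set of channels from $N$ qubits to $N+a$ qubits a \emph{menu with $a$ extra qubits}, where $a\ge0$. Its \emph{dimension} is that of its real linear span, so $m$ channels have dimension at most $m$. The channels may be arbitrarily hard to implement. For each copy, the algorithm uses the earlier outcomes to choose a channel from the menu and a measurement of its output. We consider two kinds of measurement.
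\begin{itemize}
\item \emph{Basis readout} measures each output qubit in its own orthonormal basis. The bases are chosen before that copy is measured.
\item \emph{Separable readout} allows every POVM whose elements are nonnegative combinations of pure product states. This includes all single-qubit POVMs, also when they are chosen adaptively from one qubit to the next.
\end{itemize}

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c,\eps_0>0$ such that the following holds for $\eps\le\eps_0$. Fix a menu with $a$ extra qubits and dimension at most $m$, and put $t=\sqrt{(N+a)\ln(4^{a+1}m)/2}$.
\begin{enumerate}
\item[(a)] Learning with basis readout requires $n\ge c\,2^{-a}3^{-t}\beta^N/\eps^2$ copies.
\item[(b)] Suppose $\Lambda(I_d)$ has condition number at most $\kappa$ for every channel $\Lambda$ in the menu. Then learning with separable readout requires $n\ge c\,\kappa^{-1}2^{-a}3^{-t}\beta^N/\eps^2$ copies.
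\end{enumerate}
These bounds are $\beta^{N-o(N)}/\eps^2$ when $a$, $\log m$ and, in (b), $\log\kappa$ are $o(N)$.
\end{theorem}

Unitary channels have $\kappa=1$. The circuit of Theorem~\ref{thm:ancilla} with $\tau=\frac12I+\frac14(X+Y+Z)$ has $\eta=1/2$ and $\kappa<14$. Thus both parts of the theorem have the right base.

Theorems~\ref{thm:ancilla} and \ref{thm:lower} have a consequence that involves no circuit at all. It says how much of the bound of \cite{ADLYb} remains when the hard states must lie in a prescribed subspace.

\begin{corollary}\label{cor:subspace}
Some subspace of $(\mathbb C^2)^{\otimes q}$ of dimension $2^{q-1}$ has the property that states supported on it can be learned from $O(\beta^q/\eps^2)$ Pauli measurements. For every subspace of dimension $2^{q-o(q)}$ and $\eps\le\eps_0$, basis readout needs $\beta^{q-o(q)}/\eps^2$ copies.
\end{corollary}

The lower bound also extends to a continuum of evolution times.

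\begin{corollary}\label{cor:quench}
Suppose each copy evolves under a fixed, known $N$-qubit Hamiltonian $H$ for an adaptively chosen time in $[0,T]$, followed by separable readout. If $\op HT\le2^{o(N)}$ and $\eps\le\eps_0$, learning requires $\beta^{N-o(N)}/\eps^2$ copies. For some $H$ with $\op H\le1$ and $T=\pi$, $\beta^{N+o(N)}/\eps^2$ copies suffice.
\end{corollary}

Finally, we determine the whole trade-off for unitaries. Let $h$ be the binary entropy in bits, and let
\[
g(x)=h(x)+x\log_23,\qquad \mu^*=\log_2(2/\sqrt3)=0.2075\ldots
\]
On $[\frac12,\frac34]$ the function $g$ increases strictly from $2-\mu^*$ to $2$. For $0\le\mu\le\mu^*$, let $x_\mu$ be the point of this interval with $g(x_\mu)=2-\mu$. For $\mu>\mu^*$, let $x_\mu=\frac12$.

\begin{theorem}[Every number of unitaries]\label{thm:tradeoff}
Let $\eps\le\eps_0$, and let $m=m(N)\ge2$ satisfy $\frac1N\log_2m\to\mu$. The copy complexity of the best menu of at most $m$ unitaries on $N$ qubits is
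\[
\frac{2^{(4-h(x_\mu))N+o(N)}}{\eps^2}.
\]
The upper bound uses non-adaptive Pauli measurements. The lower bound holds for adaptive separable readout and for every unitary menu of dimension at most $m$.
\end{theorem}

Together with \cite{ADLYb}, this gives the following picture.
\begin{center}
\begin{tabular}{l|c}
Number of unitaries & Best base\\\hline
$m=1$ & $10$\\
$2\le m\le2^{o(N)}$ & $9.118\ldots$\\
$m=2^{\mu N}$, $0<\mu<\mu^*$ & $2^{4-h(x_\mu)}$, strictly between $8$ and $\beta$\\
$m\ge(2/\sqrt3)^N$ & $8$
\end{tabular}
\end{center}

We do not determine the subexponential factors. We also leave open the exact base for separable readout after badly conditioned channels, such as encodings with a pure ancilla. Remark~\ref{rem:open} gives a weaker bound for those encodings.

\subsection{Our techniques}

\paragraph{Four names for every observable.}
The circuit of Theorem~\ref{thm:ancilla} spreads the ancilla over the whole register. Each Pauli coefficient of $\rho$ can then be read from any of four Pauli observables of the output. Their weights average to three quarters of the register, so one of them is always far below the threshold $0.9N$ used in \cite{ADLYb}.

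\paragraph{An uncertainty principle for Pauli weight.}
For Theorem~\ref{thm:two} we set aside $2^N$ Pauli observables, which are cheap to estimate directly. We then find a unitary that moves \emph{every} linear combination of the remaining high-weight observables mostly out of their span. Random signs in a basis of Bell pairs have this property.

\paragraph{Rank in place of denominators.}
After a general channel, some outcomes can have tiny probability, and the calculation of \cite{ADLYb} no longer controls their contribution. For basis readout we bound the trace of the measurement information channel on the hard subspace by its rank. The rank is at most the number of high-degree characters on the Boolean cube, whatever the outcome probabilities are.

\subsection{Related works}

The closest works are \cite{ADLYa,ADLYb}. The first introduced lower bounds from measurement-dependent subspaces of dimension $d^2/2$, using the measurement information channel of \cite{LA}. It obtained the constant $2^{4-h(1/4)}=\beta$ for Pauli measurements without preprocessing. Our Lemma~\ref{lem:framework} is a version of that framework. The second bounded the information that a product measurement gives about each Pauli weight, and Lemma~\ref{lem:separable} extends that calculation. What is new here is the two constructions, the lower bound for arbitrary menus, and the trade-off.

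Cho and Kim \cite{CK} achieve $O(8^N/\eps^2)$ with logarithmic depth and no ancillas, using more than $2^N$ circuits. Zhao \cite{Zhao} and Cho, Oh and Kim \cite{COK} give further guarantees for shallow measurements. Theorem~\ref{thm:tradeoff} shows that an ancilla-free protocol with base $8$ needs exponentially many circuits, even if depth is unlimited and the last layer of single-qubit gates is not counted. Wang and Zhu \cite{WZ} use a single fixed circuit, but their measurement has $4^N$ outcomes and therefore reads at least $N$ extra qubits.

Entangling gates have been used to lower the cost of high-weight observables in classical shadows \cite{HKP}, notably by Ippoliti \cite{Ipp} and by Wu et al.\ \cite{Wu}. Those protocols apply random single-qubit gates \emph{before} the entangling gates, so their menus are exponentially large in our sense. Schemes based on Hamiltonian evolution appear in \cite{HY,TMHC}. Other recent work treats pure states with Pauli measurements \cite{GGHSS} and joint measurements on a bounded number of copies \cite{KLMR,NZ}.

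Several of our ingredients are classical. The operators $X^{\otimes q}$ and $Z^{\otimes q}$ are those of the distance-two quantum codes \cite{Rains}, although we use odd $q$, where they anticommute. The inversion formula in Section~\ref{sec:two} follows Donoho and Stark \cite{DS}. Bounding mutual information by Fisher information through a log-Sobolev inequality is also a known method; see \cite{ALPC}.

\paragraph{Organization.}
Section~\ref{sec:why} explains the constant and proves Theorem~\ref{thm:ancilla}. Section~\ref{sec:obstacles} describes the obstacles to the other results, and Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:two} proves Theorem~\ref{thm:two}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and both corollaries. Section~\ref{sec:tradeoff} proves Theorem~\ref{thm:tradeoff}.

\section{Why 9.118?}\label{sec:why}

On one qubit, a random Pauli measurement estimates $I,X,Y,Z$ with second moments $1,3,3,3$. The two bases are four times the arithmetic mean and four times the geometric mean of these numbers:
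\[
10=4\cdot\frac{1+3+3+3}{4},\qquad\qquad\beta=4\cdot(1\cdot3\cdot3\cdot3)^{1/4}.
\]
We now show how one qubit turns the first mean into the second.

\subsection{The arithmetic mean: plain Pauli tomography}

The weight $|Q|$ of a Pauli observable $Q\in\{I,X,Y,Z\}^{\otimes q}$ is its number of non-identity factors. Measure each qubit of a state $\omega$ in an independent, uniformly random Pauli basis. If the bases agree with $Q$ on its support, let $\xi_Q$ be $3^{|Q|}$ times the product of the $\pm1$ outcomes on that support. Otherwise let $\xi_Q=0$. Agreement has probability $3^{-|Q|}$, so
\begin{equation}\label{eq:shadow}
\E\,\xi_Q=\Tr[\omega Q],\qquad\E\,\xi_Q^2=3^{|Q|}.
\end{equation}
Given estimates $\hat e_P$ of the numbers $\Tr[\rho P]$, put $\hat\rho=\frac1d\sum_P\hat e_PP$. Then
\begin{equation}\label{eq:parseval}
\tn{\hat\rho-\rho}^2\le d\hs{\hat\rho-\rho}^2=\sum_P\bigl(\hat e_P-\Tr[\rho P]\bigr)^2.
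\end{equation}
By Markov's inequality, it is enough to make the expectation of \eqref{eq:parseval} at most $\eps^2/10$. If we average $\xi_P$ over $n$ copies of $\rho$, the expectation is at most $\sum_P3^{|P|}/n=10^N/n$. This sum is dominated by weights near $0.9N$, whereas a typical Pauli observable has weight near $0.75N$.

\subsection{The geometric mean: one extra qubit}

\begin{proof}[Proof of Theorem~\ref{thm:ancilla}]
Number the ancilla $0$, and let $N'$ be the largest even integer not exceeding $N$. The circuit first applies a CNOT from qubit $0$ to each of the qubits $1,\dots,N'$. It then applies a CNOT from each of these qubits to qubit $0$.

Conjugation by the first stage sends $X_0$ to $X_0X_1\cdots X_{N'}$ and fixes $Z_0$. The second stage fixes $X_0$, sends $X_i$ to $X_0X_i$ for $1\le i\le N'$, and sends $Z_0$ to $Z_0Z_1\cdots Z_{N'}$. Since $N'$ is even and $Y=iXZ$, it follows that
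\[
C\sigma_0C^\dagger=\pm\,\sigma_0\sigma_1\cdots\sigma_{N'}\qquad\text{for every }\sigma\in\{I,X,Y,Z\},
\]
where $\sigma_i$ denotes $\sigma$ acting on qubit $i$.

Fix an $N$-qubit Pauli observable $P$. As $C$ is a Clifford circuit, $C(\sigma\otimes P)C^\dagger=s_\sigma Q_\sigma$ for a sign $s_\sigma$ and a Pauli observable $Q_\sigma$. Up to a phase, $Q_\sigma=\sigma_0\cdots\sigma_{N'}Q_I$. Hence on each of the qubits $0,\dots,N'$, exactly one of $Q_I,Q_X,Q_Y,Q_Z$ acts as the identity. Averaging their four weights shows that some $\sigma$ has
\[
|Q_\sigma|\le\tfrac34(N'+1)+(N-N')\le\tfrac34N+1.
\]

The measured state $\omega=C(\tau\otimes\rho)C^\dagger$ satisfies $\Tr[\omega Q_\sigma]=s_\sigma\Tr[\tau\sigma]\Tr[\rho P]$, and $|\Tr[\tau\sigma]|\ge\eta$. Let $\hat e_P$ be the average of $s_\sigma\xi_{Q_\sigma}/\Tr[\tau\sigma]$ over the $n$ copies. By \eqref{eq:shadow} it is unbiased, with variance at most $3^{3N/4+1}/(\eta^2n)$. Summing over the $4^N$ observables in \eqref{eq:parseval} gives
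\[
\E\tn{\hat\rho-\rho}^2\le\frac{3\beta^N}{\eta^2n}\le\frac{\eps^2}{10}.\qedhere
\]
\end{proof}

\section{What stands in the way of the other results?}\label{sec:obstacles}

\subsection{The obvious second unitary falls short}

Without an extra qubit, the natural attempt is to take a random Clifford unitary $U$ and read each $P$ from whichever of $P$ and $UPU^\dagger$ is lighter. The two weights are then essentially independent. The observables for which both equal $v$ contribute about $4^{-N}\bigl(\binom Nv3^v\bigr)^23^v$ to the sum of second moments. At the worst $v$, this has base $(1+3\sqrt3)^2/4\approx9.598$.

The loss occurs because a Clifford unitary permutes the Pauli directions, and two large random sets of coordinates overlap. Two small subspaces in general position do not overlap. In Section~\ref{sec:two} we use a non-Clifford unitary to obtain this behavior, with a constant angle between the subspaces.

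\subsection{The hard subspace is no longer explicit}

For the lower bound, the hard directions must have high weight after \emph{every} channel in the menu. We obtain them by counting linear equations. This leaves a large subspace only if the weight threshold is near $3N/4$ or below, which is why $\beta$ appears again.

There is a second difficulty. The information carried by a POVM element $M_x$ now has denominator $\Tr[\Lambda(I_d)M_x]$ in place of $\Tr M_x$, and for an encoding this can be arbitrarily small. The condition number in Theorem~\ref{thm:lower}(b) rules this out. The rank argument for part (a) needs no such assumption.

\section{Preliminaries}\label{sec:prelim}

\subsection{Operators and weights}

Let $\HH_d$ be the real space of Hermitian $d\times d$ matrices with inner product $\Tr[AB]$. We write $\tn\cdot$, $\hs\cdot$ and $\op\cdot$ for the Schatten $1$-, $2$- and $\infty$-norms. For a linear map on matrices, $\op\cdot$ is the norm induced by $\hs\cdot$. The orthogonal projection onto a subspace $\cK$ is $\Pi_\cK$.

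On $q$ qubits and for real $w$, let $\Pi_{\le w}$ project onto the span of the Pauli observables of weight at most $w$, and let $\Pi_{>w}=\id-\Pi_{\le w}$. Put
\[
L(q,w)=\sum_{0\le v\le w}\binom qv3^v,\qquad D(q,w)=\sum_{v>w}\binom qv.
\]
The first is the rank of $\Pi_{\le w}$. The second counts the subsets of $[q]$ of size greater than $w$.

A pure product state has the form
\begin{equation}\label{eq:product}
\phi=\bigotimes_{i=1}^q\frac{I+O_i}{2}=2^{-q}\sum_{S\subseteq[q]}O_S,
\end{equation}
where each $O_i$ is traceless and Hermitian with $O_i^2=I$, and $O_S$ acts as $O_i$ for $i\in S$ and as $I$ elsewhere. The $O_S$ are mutually orthogonal, $\hs{O_S}^2=2^q$, and $O_S$ is a combination of Pauli observables of weight $|S|$. Therefore
\begin{equation}\label{eq:tail}
\hs{\Pi_{>w}\phi}^2=2^{-q}D(q,w).
\end{equation}

\subsection{Measurements}

Algorithms may be randomized and keep no quantum memory between copies. POVMs have finitely many outcomes. Estimates may be arbitrary Hermitian matrices; replacing an estimate by a nearest state at most doubles its error.

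Applying a channel $\Lambda$ and then a POVM $\{M_x\}$ amounts to measuring $\rho$ with the POVM $E=\{E_x\}$, where $E_x=\Lambda^*(M_x)$. We discard outcomes with $E_x=0$. The measurement information channel \cite{LA} of $E$, and its trace on a subspace $\cK\subseteq\HH_d$, are
\[
\mathcal H_E(A)=\sum_x\frac{\Tr[E_xA]}{\Tr E_x}E_x,\qquad
\Gamma_\cK(E)=\Tr[\Pi_\cK\mathcal H_E\Pi_\cK]=\sum_x\frac{\hs{\Pi_\cK E_x}^2}{\Tr E_x}.
\]
By Cauchy--Schwarz, $\Tr[E_xA]^2\le\Tr[E_x]\Tr[E_xA^2]$. Dividing by $\Tr E_x$ and summing gives
\begin{equation}\label{eq:contraction}
0\preceq\mathcal H_E\preceq\id.
\end{equation}

\subsection{Standard inequalities}

\paragraph{Hoeffding.} A sum of independent variables with ranges of lengths $k_j$ exceeds its mean by at least $t$ with probability at most $\exp(-2t^2/\sum_jk_j^2)$. The same bound holds for the lower tail.

\paragraph{Matrix Khintchine \cite[Section 7]{MJCFT}.} For Hermitian matrices $R_j$, independent uniform signs $\zeta_j$ and an integer $p\ge1$,
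\begin{equation}\label{eq:khintchine}
\E\Tr\Bigl[\Bigl(\sum_j\zeta_jR_j\Bigr)^{2p}\Bigr]\le(2p-1)^p\,\Tr\Bigl[\Bigl(\sum_jR_j^2\Bigr)^p\Bigr].
\end{equation}

\paragraph{Gaussian log-Sobolev \cite{Gross}.} Let $f$ be Lipschitz and bounded between two positive constants. Under a centered Gaussian measure with covariance $s^2I$,
\begin{equation}\label{eq:lsi}
\E\Bigl[f\ln\frac f{\E f}\Bigr]\le\frac{s^2}2\,\E\frac{\|\nabla f\|^2}{f}.
\end{equation}

\paragraph{Gaussian matrices.} A standard Gaussian vector $G_0$ in $\HH_d$ satisfies $\E\op{G_0}\le C_0\sqrt d$ for a universal constant $C_0\ge1$.

\paragraph{Kadison.} The adjoint of a channel satisfies $\Lambda^*(A)^2\preceq\Lambda^*(A^2)$ for Hermitian $A$.

\section{A second unitary: random signs in the Bell basis}\label{sec:two}

Split the qubits into pairs, with one triple if $N$ is odd. On a block of $k$ qubits, take the commuting operators $X^{\otimes k}$ and $Z_iZ_{i+1}$ for $1\le i<k$. Over all blocks, these generate a group $\cS$ of $d$ Pauli observables, where phases are ignored.

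Choose a Clifford unitary $W$, acting block by block, that conjugates $\{I,Z\}^{\otimes N}$ to $\cS$. The vectors $|\psi_x\rangle=W|x\rangle$, $x\in\mathbb F_2^N$, are products of Bell states and at most one GHZ-type state.

\begin{definition}
For signs $z=(z_x)_{x\in\mathbb F_2^N}$, let
\[
U=\sum_xz_x|\psi_x\rangle\langle\psi_x|,\qquad\cU(A)=UAU^\dagger.
\]
Let $\delta=1/(128N)$ and $t_0=\sqrt{\frac32N\ln(1/\delta)}$. A Pauli observable is \emph{heavy} if it is not in $\cS$ and its weight exceeds $3N/4+t_0$. Let $\Pi$ project onto the complex span of the heavy observables.
\end{definition}

Note that $\cU^2=\id$, and that $\cU$ and $\Pi$ both preserve $\HH_d$.

\begin{lemma}\label{lem:coset}
Every coset of $\cS$ contains at most $\delta d$ heavy observables.
\end{lemma}

\begin{proof}
Take a uniform element of the coset. Its restrictions to different blocks are independent. Its restriction to any one qubit is uniform on $\{I,X,Y,Z\}$, because restriction to that qubit maps $\cS$ onto this group. So its weight has mean $3N/4$. The block sizes satisfy $\sum_jk_j^2\le3N$, and Hoeffding's inequality bounds the probability of being heavy by $\exp(-2t_0^2/(3N))=\delta$.
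\end{proof}

\begin{theorem}\label{thm:angle}
If the signs $z_x$ are uniform and $4N$-wise independent, then $\op{\Pi\,\cU\,\Pi}\le1/2$ with probability at least $1-2^{-N}$.
\end{theorem}

\begin{proof}
For $u\in\mathbb F_2^N$, let $\cV_u$ be the complex span of the $d$ orthonormal matrices $e_{u,x}=|\psi_{x+u}\rangle\langle\psi_x|$. These spaces form an orthogonal decomposition of $\mathbb C^{d\times d}$, and
\[
\cU(e_{u,x})=z_xz_{x+u}\,e_{u,x}.
\]
A second orthonormal basis of $\cV_u$ is
\begin{equation}\label{eq:unbiased}
d^{-1/2}\,WX^uZ^vW^\dagger=d^{-1/2}\sum_x(-1)^{v\cdot x}e_{u,x},\qquad v\in\mathbb F_2^N.
\end{equation}
Up to scalars, its elements form one coset of $\cS$. So $\Pi$ also preserves each $\cV_u$, and it vanishes on $\cV_0$. It remains to bound $\Pi\cU\Pi$ on each $\cV_u$ with $u\ne0$.

Fix such a $u$ and regard $f_x=\Pi e_{u,x}$ as a vector in $\cV_u$. All overlaps between the two bases in \eqref{eq:unbiased} have modulus $d^{-1/2}$, so Lemma~\ref{lem:coset} gives $\|f_x\|^2\le\delta$. Moreover $\sum_xf_xf_x^*=\Pi|_{\cV_u}\preceq\id$. Partition $\mathbb F_2^N$ into the pairs $j=\{x,x+u\}$, and put
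\[
R_j=f_xf_x^*+f_{x+u}f_{x+u}^*,\qquad\zeta_j=z_xz_{x+u}.
\]
The restriction of $\Pi\cU\Pi$ to $\cV_u$ is $J_u=\sum_j\zeta_jR_j$. Since $0\preceq R_j\preceq2\delta\id$, we have $\sum_jR_j^2\preceq2\delta\id$.

If the $z_x$ are fully independent, then so are the $\zeta_j$, because the pairs are disjoint. Inequality \eqref{eq:khintchine} with $p=N$ then gives
\[
\E\Tr\bigl[J_u^{2N}\bigr]\le d\,(4N\delta)^N=d\cdot32^{-N}.
\]
This trace is a polynomial of degree at most $4N$ in $z$, so its expectation is the same under $4N$-wise independence. By Markov's inequality and a union bound over $u$, the probability that some $\op{J_u}$ exceeds $1/2$ is at most $d\cdot4^N\cdot d\cdot32^{-N}=2^{-N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Identify $\mathbb F_2^N$ with the field $\mathbb F_{2^N}$. Let $F$ be a uniformly random polynomial of degree less than $4N$, and let $z_x$ be $-1$ raised to the first bit of $F(x)$. These signs are uniform and $4N$-wise independent. Fix an $F$ for which $\op{\Pi\cU\Pi}\le1/2$. To implement $U$, apply $W^\dagger$, compute $F(x)$ reversibly by Horner's rule, apply the sign, uncompute, and apply $W$. This takes $O(N^3)$ gates.

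Let $\bar\Pi=\id-\Pi$. Since $\cU^2=\id$,
\[
\rho=\bar\Pi\rho+\Pi\cU(\bar\Pi+\Pi)\cU\rho,
\qquad\text{so}\qquad
(\id-\Pi\cU\Pi\cU)\rho=\bar\Pi\rho+\Pi\cU(\bar\Pi\cU\rho).
\]
The map on the left has an inverse of norm at most $2$. The two matrices $\bar\Pi\rho$ and $\bar\Pi\cU\rho$ involve only the non-heavy coefficients of $\rho$ and of $U\rho U^\dagger$. Estimate them by \eqref{eq:shadow}, using $n/2$ copies each, and call the estimates $A_1$ and $A_2$. These are independent and unbiased. Each has mean squared Hilbert--Schmidt error at most
\[
\frac2{dn}\sum_{P\text{ not heavy}}3^{|P|}\le\frac2{dn}\bigl(4^N3^{3N/4+t_0}+2^N3^N\bigr)\le\frac{4\beta^N3^{t_0}}{dn},
\]
where the term $2^N3^N$ accounts for $\cS$. Output
\[
\hat\rho=(\id-\Pi\cU\Pi\cU)^{-1}(A_1+\Pi\cU A_2).
\]
Then $\E\tn{\hat\rho-\rho}^2\le d\,\E\hs{\hat\rho-\rho}^2\le32\beta^N3^{t_0}/n$. Any even $n\ge320\beta^N3^{t_0}/\eps^2$ suffices, and $t_0=O(\sqrt{N\log N})$.
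\end{proof}

\section{No better than 9.118}\label{sec:lower}

We first show that a large subspace on which all available measurements are weak makes learning hard. We then find such a subspace for every menu.

\subsection{From a weak subspace to a copy lower bound}

The following lemma is essentially due to \cite{ADLYa}. We include a short proof with a Gaussian prior, which has no additive error term.

\begin{lemma}\label{lem:framework}
There are universal constants $c,\eps_0>0$ with the following property. Let $d\ge4$, and let $\cK\subseteq\HH_d$ be a subspace of traceless matrices of dimension $\ell\ge d^2/2$. Suppose an adaptive algorithm learns every state to error $\eps\le\eps_0$ using only POVMs with $\Gamma_\cK(E)\le\Gamma$. Then it uses $n\ge c\,d^4/(\Gamma\eps^2)$ copies.
\end{lemma}

\begin{proof}
\emph{The prior.} Put
\[
s=80e^2C_0\,\eps\,d^{-3/2},\qquad r=10C_0s\sqrt d,\qquad\cB=\{A\in\cK:\op A\le r\}.
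\]
With $\eps_0=1/(1600e^2C_0^2)$ we have $r\le1/(2d)$. So for every $A\in\cB$, the matrix $\rho_A=I/d+A$ is a state with $\rho_A\succeq I/(2d)$.

Let $\Delta=s\,\Pi_\cK G_0$, a Gaussian vector in $\cK$ with covariance $s^2I$. Since $\Delta=\E[sG_0\mid\Delta]$, Jensen's inequality gives $\E\op\Delta\le C_0s\sqrt d$. Hence $\Pr[\Delta\in\cB]\ge0.9$. Let $\pi:\cK\to\cB$ be the nearest-point map in Hilbert--Schmidt norm, which is $1$-Lipschitz because $\cB$ is closed and convex.

Run the algorithm on $\rho_{\pi(\Delta)}$. Fix its random seed so that its average success probability is still at least $0.9$. Let $x^n$ be its sequence of outcomes.

\emph{The information is small.} For $A\in\cB$, the probability of $x^n$ is
\[
p_A(x^n)=\prod_{j=1}^n\Tr[\rho_AE^j_{x_j}]>0,
\]
where the POVM $E^j$ depends on $x_1,\dots,x_{j-1}$. The gradient of its logarithm in $\cK$ is
\[
\nabla\ln p_A(x^n)=\sum_{j=1}^n\frac{\Pi_\cK E^j_{x_j}}{\Tr[\rho_AE^j_{x_j}]}.
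\]
Given the earlier outcomes, the $j$th term has mean $\Pi_\cK I=0$ and mean squared norm at most $2d\,\Gamma$. The terms are therefore uncorrelated, and
\[
\sum_{x^n}\frac{\|\nabla p_A(x^n)\|^2}{p_A(x^n)}\le2dn\Gamma.
\]
Apply \eqref{eq:lsi} to $f(\Delta)=p_{\pi(\Delta)}(x^n)$. Almost everywhere, $\|\nabla f\|$ is at most the norm of the gradient of $p$ at $\pi(\Delta)$. Summing over $x^n$ bounds the mutual information, in nats:
\begin{equation}\label{eq:mi-upper}
I(\Delta;x^n)\le s^2dn\Gamma.
\end{equation}

\emph{The information is large.} Let $\mathcal E$ be the event that $\Delta\in\cB$ and $\tn{\hat\rho(x^n)-I/d-\Delta}\le\eps$. It has probability at least $0.8$. For fixed $x^n$, any two values $A,A'$ of $\Delta$ for which $\mathcal E$ holds satisfy
\[
\hs{A-A'}^2\le\tn{A-A'}\op{A-A'}\le4\eps r.
\]
These values therefore lie in a ball of volume at most $(2\pi e\cdot4\eps r/\ell)^{\ell/2}$. The density of $\Delta$ is at most $(2\pi s^2)^{-\ell/2}$. So if $\Delta$ and $x^n$ were independent with the same marginals, $\mathcal E$ would have probability at most
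\[
\Bigl(\frac{4e\,\eps r}{\ell s^2}\Bigr)^{\ell/2}\le\Bigl(\frac{80eC_0\eps}{s\,d^{3/2}}\Bigr)^{\ell/2}=e^{-\ell/2}.
\]
Data processing for the indicator of $\mathcal E$ gives $I(\Delta;x^n)\ge0.4\ell-\ln2\ge\ell/4$, because $\ell\ge8$. Comparing with \eqref{eq:mi-upper} yields $n\ge d/(8s^2\Gamma)=c\,d^4/(\Gamma\eps^2)$.
\end{proof}

\subsection{A subspace that is weak for the whole menu}

Fix a menu of dimension at most $m$ with $q=N+a$ output qubits. Choose a real number $w$ with
\begin{equation}\label{eq:count}
m\,L(q,w)\le4^N/4,
\end{equation}
and define
\[
\cK=\{A\in\HH_d:\ \Tr A=0\text{ and }\Pi_{\le w}\Lambda(A)=0\text{ for every }\Lambda\text{ in the menu}\}.
\]
It is enough to impose the second condition on a basis of the span of the menu. Thus
\[
\dim\cK\ge d^2-1-mL(q,w)\ge d^2/2.
\]
Condition \eqref{eq:count} also forces $w<q$, so $D(q,w)\ge1$.

\begin{lemma}[Basis readout]\label{lem:basis}
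If $E$ is a channel from the menu followed by basis readout, then $\Gamma_\cK(E)\le D(q,w)$.
\end{lemma}

\begin{proof}
Let qubit $i$ be measured in the eigenbasis of $O_i$, as in \eqref{eq:product}. For an outcome $y\in\{-1,1\}^q$ and $A\in\cK$,
\[
\Tr[E_yA]=2^{-q}\sum_{S\subseteq[q]}\Bigl(\prod_{i\in S}y_i\Bigr)\Tr[O_S\Lambda(A)].
\]
The terms with $|S|\le w$ vanish by the definition of $\cK$. Hence $\mathcal H_E(A)=0$ whenever $A\in\cK$ satisfies the $D(q,w)$ further equations $\Tr[O_S\Lambda(A)]=0$, $|S|>w$. So $\Pi_\cK\mathcal H_E\Pi_\cK$ has rank at most $D(q,w)$. By \eqref{eq:contraction} its eigenvalues lie in $[0,1]$, and its trace is at most its rank.
\end{proof}

For separable readout we may assume that each POVM element has the form $M_x=\alpha_x\phi_x$, with $\alpha_x>0$ and $\phi_x$ a pure product state. Indeed, every separable POVM has such a refinement, and the algorithm can ignore the extra information. Taking traces gives $\sum_x\alpha_x=2^q$.

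\begin{lemma}[Separable readout]\label{lem:separable}
Let $E$ be a channel $\Lambda$ from the menu followed by such a POVM. If $\Lambda(I_d)$ has condition number at most $\kappa$, then $\Gamma_\cK(E)\le\kappa D(q,w)$.
\end{lemma}

\begin{proof}
Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $\Lambda(I_d)$. By Kadison's inequality, every Hermitian $B$ satisfies
\[
\hs{\Lambda^*(B)}^2\le\Tr[\Lambda^*(B^2)]=\Tr[\Lambda(I_d)B^2]\le\lambda_+\hs B^2.
\]
The definition of $\cK$ gives $\Pi_\cK\Lambda^*\Pi_{\le w}=0$. Together with \eqref{eq:tail}, this yields
\begin{equation}\label{eq:element}
\hs{\Pi_\cK E_x}^2\le\alpha_x^2\hs{\Lambda^*(\Pi_{>w}\phi_x)}^2\le\lambda_+\alpha_x^2\,2^{-q}D(q,w).
\end{equation}
Also $\Tr E_x=\alpha_x\Tr[\Lambda(I_d)\phi_x]\ge\lambda_-\alpha_x$. Divide and sum over $x$.
\end{proof}

\subsection{Completing the proofs}

The three lemmas give the following bound.

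\begin{proposition}\label{prop:general}
Let $\eps\le\eps_0$ and assume \eqref{eq:count}. Learning with basis readout requires
\[
n\ge\frac{c\,16^N}{D(q,w)\,\eps^2}.
\]
If every $\Lambda(I_d)$ has condition number at most $\kappa$, the same bound divided by $\kappa$ holds for separable readout.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $w=3q/4-t$. The weight of a uniform Pauli observable is binomial with parameters $q$ and $3/4$. Hoeffding's inequality gives
\[
L(q,w)\le4^qe^{-2t^2/q}=\frac{4^N}{4m},
\]
which is \eqref{eq:count}. Next,
\[
D(q,w)\le3^{-w}\sum_v\binom qv3^v=3^{-w}4^q.
\]
Therefore $16^N/D(q,w)\ge\beta^N(3^{3/4}/4)^a\,3^{-t}\ge2^{-a}3^{-t}\beta^N$. Apply Proposition~\ref{prop:general}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subspace}]
For the upper bound, take $N=q-1$ and the pure state $\tau=\frac12\bigl(I+(X+Y+Z)/\sqrt3\bigr)$ in Theorem~\ref{thm:ancilla}. The map $\rho\mapsto C(\tau\otimes\rho)C^\dagger$ preserves the trace norm. Its image is the set of all states on a subspace of dimension $2^{q-1}$.

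For the lower bound, choose an isometry $V$ from $N=q-o(q)$ qubits into the given subspace. An estimate $\hat\omega$ of $V\rho V^\dagger$ gives the estimate $V^\dagger\hat\omega V$ of $\rho$ with no larger error. Apply Theorem~\ref{thm:lower}(a) to this single channel.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quench}]
For the upper bound, let $U$ be the unitary of Section~\ref{sec:two}. Then $H=(I-U)/2$ is a projection and $e^{-i\pi H}=U$.

For the lower bound we may assume $H\ne0$, since otherwise Theorem~\ref{thm:lower} applies. Evolution for time $\theta$ is $e^{\theta\mathcal G}$, where $\mathcal G(A)=-i[H,A]$ and $\op{\mathcal G}\le2\op H$. Let $\theta_j=j/(2\op H)$ for integers $0\le j\le2\op HT$. Consider the maps
\[
\mathcal G^ke^{\theta_j\mathcal G},\qquad0\le k\le N+1.
\]
There are $m\le(N+2)(2\op HT+1)=2^{o(N)}$ of them. By Taylor expansion at the preceding grid point, each $e^{\theta\mathcal G}$ with $\theta\in[0,T]$ lies within operator norm $\sum_{k\ge N+2}1/k!\le2^{-N}$ of their span.

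Define $\cK$ using these $m$ maps in place of the channels. Take $a=0$ and $w$ as in the proof of Theorem~\ref{thm:lower}, so that $\dim\cK\ge d^2/2$. Every $A\in\cK$ with $\hs A=1$ has $\hs{\Pi_{\le w}e^{\theta\mathcal G}A}\le2^{-N}$. By \eqref{eq:tail}, every pure product state $\phi$ then satisfies
\[
\bigl|\Tr[\phi\,e^{\theta\mathcal G}(A)]\bigr|\le2^{-N}+\sqrt{2^{-N}D(N,w)}\le2\sqrt{2^{-N}D(N,w)}.
\]
For a refined separable POVM this gives $\hs{\Pi_\cK E_x}^2\le4\alpha_x^22^{-N}D(N,w)$, while $\Tr E_x=\alpha_x$. Hence $\Gamma_\cK(E)\le4D(N,w)$. Lemma~\ref{lem:framework} now gives $n\ge\beta^{N-o(N)}/\eps^2$.
\end{proof}

\begin{remark}[The remaining case]\label{rem:open}
Theorem~\ref{thm:lower}(b) says nothing about isometries with $a\ge1$, because $\Lambda(I_d)$ is then singular. A weaker bound still holds for separable readout. In this case $\lambda_+=1$. Using $\hs{\Pi_\cK E_x}\le\Tr E_x$ and \eqref{eq:element},
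\[
\Gamma_\cK(E)\le\sum_x\hs{\Pi_\cK E_x}\le\sqrt{2^qD(q,w)}.
\]
If $a$ and $\log m$ are $o(N)$, Lemma~\ref{lem:framework} shows that the base is at least $\sqrt{8\beta}>8.54$. We do not know whether separable readout can go below $\beta$ for such encodings.
\end{remark}

\section{From 9.118 down to eight}\label{sec:tradeoff}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
For fixed $x\in[\frac12,\frac34]$, the usual entropy estimates for binomial sums give
\[
L(N,xN)=2^{g(x)N+o(N)},\qquad D(N,xN)=2^{h(x)N+o(N)}.
\]

\emph{Lower bound.} Here $a=0$ and $\kappa=1$. Suppose $\mu<\mu^*$ and fix $\frac12<x<x_\mu$. Then $\mu+g(x)<2$, so \eqref{eq:count} holds with $w=xN$ for large $N$. Proposition~\ref{prop:general} gives $n\ge2^{(4-h(x))N-o(N)}/\eps^2$. Let $x$ increase to $x_\mu$. If $\mu\ge\mu^*$, take $w=-1$. Then $L(N,w)=0$ and $D(N,w)=2^N$, so $n\ge c\,8^N/\eps^2$.

\emph{Upper bound.} For $\mu=0$, use Theorem~\ref{thm:two} and $2^{4-h(3/4)}=\beta$. For $\mu>0$, fix $x_\mu<x<\frac34$. A uniformly random Clifford unitary maps any given non-identity Pauli observable to a uniformly random one, up to sign. The image has weight at most $xN$ with probability
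\[
p=\frac{L(N,xN)-1}{4^N-1}.
\]
Draw $k=\lceil2N/p\rceil=2^{(2-g(x))N+o(N)}$ independent Clifford unitaries $U_1,\dots,U_k$. Since $2-g(x)<\mu$, we have $k\le m$ for large $N$. The probability that some observable has weight above $xN$ under all of them is at most $4^N(1-p)^k\le4^Ne^{-2N}<1$. So we can fix unitaries such that every $P$ has an index $j(P)$ with
\[
U_{j(P)}PU_{j(P)}^\dagger=s_PQ_P,\qquad s_P\in\{-1,1\},\qquad|Q_P|\le xN.
\]

For each copy, choose $j\in[k]$ uniformly, apply $U_j$, and make a random Pauli measurement. Estimate $\Tr[\rho P]$ by $k\,s_P\xi_{Q_P}$ if $j=j(P)$, and by $0$ otherwise. This estimate is unbiased and has second moment at most $k\,3^{xN}$. After averaging over the copies, \eqref{eq:parseval} gives
\[
\E\tn{\hat\rho-\rho}^2\le\frac{4^Nk\,3^{xN}}n=\frac{2^{(4-h(x))N+o(N)}}n.
\]
Let $x$ decrease to $x_\mu$.
\end{proof}

\paragraph{Extra qubits.}
A single channel can choose $j$ at random and record it in $\lceil\log_2k\rceil$ extra qubits. Thus $0.21N$ extra qubits suffice for base $8$. Conversely, by Theorem~\ref{thm:lower}(a), a single channel with basis readout needs $\Omega(N)$ extra qubits to reach any fixed base below $\beta$.

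\paragraph{Tunable gates.}
Consider an $N$-qubit circuit with arbitrarily many fixed gates and $b$ freely tunable single-qubit gates. A single-qubit unitary channel fixes $I$ and acts on the span of $X,Y,Z$ by a $3\times3$ matrix, so such channels span at most $1+3^2=10$ dimensions. By multilinearity, the circuit gives a menu of dimension at most $10^b$. Even with separable readout, it therefore needs $b=\Omega(N)$ tunable gates to reach any fixed base below $\beta$.

\end{document}
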